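\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\title{Exact testing without inverse transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\maketitle

\begin{abstract}
\noindent Exact tests based on random transformations rely on inverses: a permutation is inverted, or a Markov chain is run backwards. Many simulators can only be run forwards. We construct a \emph{p}-value from $w$ forward steps that is exactly uniform whenever the null distribution is invariant under the simulated kernel, with no assumption of reversibility or mixing. For geometrically mixing chains, continuous statistics and smooth monotone alternatives, its power agrees with that of the serial Besag--Clifford test up to $o(1/w)$. Thus asymptotically no extra simulation is needed to make up for the missing inverses. When the draws are independent, no valid test does better to this order. The simulation is a tree of depth $\sqrt w$, up to logarithmic factors. Among forward tests that are valid for all kernels and see the chain only through the statistic, both the branching and a depth of this order are necessary for efficiency uniformly over null distributions.
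\end{abstract}

\section{Introduction}\label{intro}

A test based on random transformations compares a statistic of the data with the same statistic of transformed data. If the transformations are drawn uniformly from a finite group that preserves the null distribution, such a test can be made exact for any number of draws \citep{dwass1957,hemerik2018}.

\citet{hemerik2018} examined which assumptions this requires. They found that closure under composition can be given up: any finite subset $G^*$ of a group gives a valid test once it is replaced by $G^*h^{-1}$, with $h$ drawn at random from $G^*$. \citet{ramdas2023} removed the uniformity of the draws in the same way.

What remains of the group structure in these results is the inverse. Tests based on Markov chains depend on it too. The exact tests of \citet{besag1989} and their extensions to trees \citep{chikina2020,howes2023} take steps with the time-reversed kernel. \citet{chikina2017} only simulate forwards, but they assume reversibility, and they turn an empirical \emph{p}-value $\epsilon$ into $\sqrt{2\epsilon}$. \citet{barber2026} obtain level $2\alpha$ for kernels that consist of a step and its reversal, and they show by example that forward steps alone do not give this guarantee.

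Often there is no inverse to use. A transformation may be many-to-one, and a null model may be defined as the equilibrium of a simulator whose time reversal is unknown. The ordinary Monte Carlo test can then have a level arbitrarily close to one, unless the chain is known to mix quickly.

We show that inverses are not needed for exactness, and that asymptotically they do not save any simulation either. We define a \emph{p}-value that uses at most $w$ forward steps and is exactly uniform for every kernel and every invariant null distribution (theorem \ref{exact}). If the chain mixes geometrically, its root mean square distance from an ordinary Monte Carlo \emph{p}-value based on $\{1-o(1)\}w$ states is $o(w^{-1/2})$ (theorem \ref{close}). Monte Carlo tests are known to lose power of order $1/w$ compared with the ideal test \citep{hall1989}. For geometrically mixing chains, continuous statistics and smooth monotone alternatives, our test has the same loss as the serial test of \citeauthor{besag1989}, including the constant (theorem \ref{power}).

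We then show that little can be improved, by considering the case that the draws are independent. There the constant is optimal, even among tests that may step backwards. A forward test that is valid for all kernels, and sees the chain only through the statistic, has to branch in order to attain it uniformly: with a single run the worst-case loss is asymptotically at least four times as large (theorem \ref{lower}). It also has to be deep. For rational $\alpha$, the smallest loss at depth $w^a$ is $w^{-\min(1,\,1/2+a)+o(1)}$ (theorem \ref{depth}), whereas depth two is enough if one step can be taken backwards. So the price of having no inverses is paid in the depth of the simulation and not in its size.

Some ingredients are familiar. The random position of the data in a run is due to \citet{besag1989}. Our allocation of states to bins resembles the parking scheme of \citet{konheim1966}, and controlling error frequencies along an arbitrary sequence is the idea behind adaptive conformal inference \citep{gibbs2021}. Terms that have mean zero by stationarity are used as control variates in simulation \citep{henderson2002}. A single run read backwards is the setting of conformal prediction for time series, where \citet{barber2025} bound the coverage error under weak dependence. The new ingredient is a branching correction that is exactly unbiased for every kernel, but has negligible noise and cost when the chain mixes.

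Section \ref{sec2} introduces the setting and recalls the tests that use inverses. The new \emph{p}-value is defined in section \ref{secexact}, and its accuracy and power are studied in sections \ref{secclose} and \ref{secpower}. Sections \ref{secbranch} and \ref{secdepth} contain the lower bounds. Applications follow in section \ref{secap}.

\section{Backward and forward simulation}\label{sec2}

\subsection{Invariance under a random transformation}

The data $X$ lie in a standard Borel space $\mathcal X$, and large values of a statistic $T:\mathcal X\to\mathbb R$ count against the null hypothesis. A random transformation is described by a Markov kernel $K$, and a \emph{step} from $x$ is a draw from $K(x,\cdot)$. For example, a step may return $gx$, with $g$ drawn from an arbitrary set of maps.

\begin{definition}
Let $H_K$ be any null hypothesis under which the distribution $\nu$ of $X$ satisfies $\nu K=\nu$.
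\end{definition}

There may be many invariant distributions, as is the case for permutation tests. To deal with ties we give every state $z$, including $X$, an independent mark $V_z$ that is uniform on $[0,1]$. We call $y$ \emph{at least as extreme} as $z$ if $T(y)>T(z)$, or if $T(y)=T(z)$ and $V_y\le V_z$.

The serial test of \citet{besag1989} draws $J$ uniformly from $\{0,\dots,w\}$. From $X$ it takes $J$ steps with the time reversal of $K$ and $w-J$ steps with $K$. Under $H_K$ this gives a stationary path in which $X$ has a uniformly random position. Hence
\begin{equation}\label{eq:bc}
p_{\rm BC}=\frac{\#\{\text{states of the path at least as extreme as }X\}-V}{w+1}
\end{equation}
is uniform on $[0,1]$, where $V$ is a further independent uniform variable.

The backward steps cannot simply be left out. Let $X$ be uniform on $\{0,\dots,N-1\}$, let $T(x)=x$ and let a step subtract one modulo $N$. Then with probability $1-w/N$ the data are more extreme than the next $w$ states. We study the following class of tests.

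\begin{definition}
A \emph{forward test with budget $w$} grows a tree of states with root $X$. At most $w$ times it selects a state of the tree and takes a new step from it. The selections and the final decision may depend on the values of $T$ seen so far and on independent randomization. The test has \emph{depth} at most $d$ if no state is more than $d$ steps from $X$. It is \emph{serial} if it always selects the latest state. It is \emph{valid} if it rejects with probability at most $\alpha$ under $H_K$, for every $\mathcal X$, $K$ and $T$.
\end{definition}

\subsection{Ideal \emph{p}-values and loss of power}

The two conditions below are used for accuracy and power only. We write $\|\cdot\|$ for the total variation distance, which has values in $[0,1]$.

\begin{condition}\label{mix}
$X$ has distribution $\nu$, and there are an invariant distribution $\pi$ and a number $\tau\ge1$ such that
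$$\int\|K^\ell(y,\cdot)-\pi\|\,(\nu K^j)(dy)\le e^{1-\ell/\tau}\qquad\text{for all }j,\ell\ge0.$$
\end{condition}

Here $\nu$ need not be invariant, and it may be a point mass. Any bound $C\theta^\ell$ with $\theta<1$ on the left-hand side implies the condition for some $\tau$. Only the states that can be reached from $X$ matter. In particular the condition holds if $X$ lies in a finite closed class on which $K$ is irreducible and aperiodic, such as an orbit in a conditional test.

The \emph{ideal p-value} of a state $z$ is
$$U(z)=\pi\{T>T(z)\}+V_z\,\pi\{T=T(z)\}.$$
It is uniform on $[0,1]$ if $z\sim\pi$. We write $U=U(X)$.

\begin{condition}\label{alt}
The level $\alpha\in(0,1)$ is fixed and $T$ has a continuous distribution under $\pi$. The alternative has density $f(U)$ with respect to $\pi$, where $f$ is non-increasing, square integrable, and differentiable at $\alpha$ with $f'(\alpha)<0$.
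\end{condition}

The most powerful test of $\pi$ against this alternative rejects when $U\le\alpha$. A test with rejection indicator $\phi$ falls short of its power by
\begin{equation}\label{eq:loss}
\begin{aligned}
\Delta&=\EE\big[f(U)(\one_{\{U\le\alpha\}}-\phi)\big]\\
&=\EE\big[|f(U)-f(\alpha)|\,|\one_{\{U\le\alpha\}}-\phi|\big]+f(\alpha)(\alpha-\EE\phi),
\end{aligned}
\end{equation}
where $X\sim\pi$ in the expectations. We call $\Delta$ the \emph{loss} of the test.

\section{Forward tests}\label{sec3}

\subsection{An exact \emph{p}-value}\label{secexact}

Fix positive integers $n,\kappa,k,m,L$ with $m\ge k$, and $\gamma\in[0,1/8]$ such that $\gamma\kappa$ is an integer. Put $b=n\kappa$ and suppose that
\begin{equation}\label{eq:budget}
\{(L+1)(k+1)+m\}\,b\le w.
\end{equation}
A \emph{run} from $y$ is the sequence $(z_1,\dots,z_b)$ of states produced by $b$ consecutive steps from $y$. A \emph{star} at $y$ is a collection of runs from $y$ that are independent given $y$. For a star $S$, let $\hat p_S(z)$ be the fraction of its states that are at least as extreme as $z$. Divide $[0,1]$ into $n$ \emph{bins} of equal length. Given $S$, we say that $z$ \emph{prefers} bin $\max\{1,\lceil n\hat p_S(z)\rceil\}$.

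\begin{definition}\label{alloc}
Given a star $S$, allocate the states of $B=(z_1,\dots,z_b)$ to the bins in the order $z_b,z_{b-1},\dots,z_1$. Call a partial allocation \emph{completable} if the remaining states can be placed so that every bin ends with between $(1-\gamma)\kappa$ and $(1+\gamma)\kappa$ states. Each state goes to the bin nearest to its preferred bin for which the allocation stays completable, the lower one in case of a tie. The first $(1-\gamma)\kappa$ states placed in each bin are called \emph{early}. Let $h(B,S)$ be the function on $[0,1]$ that equals $c_i/\kappa$ on bin $i$, where $c_i$ is the final count of that bin.
\end{definition}

The empty allocation is completable, so the rule never gets stuck. Completability depends only on the current counts: none may exceed $(1+\gamma)\kappa$, and their total shortfall below $(1-\gamma)\kappa$ may not exceed the number of remaining states. We will use three properties.
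\begin{itemize}
\item[(A1)] $h(B,S)$ is a probability density, and $|h(B,S)-1|\le\gamma$.
\item[(A2)] The bin of $z_j$, and whether $z_j$ is early, can be found without knowing $z_1,\dots,z_{j-1}$.
\item[(A3)] If placing $z_j,\dots,z_b$ in their preferred bins gives a completable allocation, then that is where the rule places them.
\end{itemize}

\begin{definition}\label{defp}
The \emph{forward p-value} is computed as follows.
\begin{enumerate}
\item Draw $J$ uniformly from $\{1,\dots,b\}$. Put $z_J=X$, simulate the path $z_{J+1},\dots,z_b$, and put $Y_0=z_b$.
\item For $l=1,\dots,L$, simulate a run $B_l$ from $Y_{l-1}$ and call its last state $Y_l$.
\item For $l=0,\dots,L$, simulate a \emph{pilot star} $S_l$ of $k$ runs at $Y_l$. Also simulate a \emph{main star} $A=(A_1,\dots,A_m)$ of $m$ runs at $Y_0$.
\item Let $Q$ be the distribution function with density $q$ given by
\begin{equation}\label{eq:q}
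\begin{aligned}
(1-\gamma)(q-1)={}&1-\frac1m\sum_{i=1}^m h(A_i,S_0)\\
&-\frac1L\sum_{l=1}^L\big\{h(B_l,S_l)-h(B_l,S_{l-1})\big\}.
\end{aligned}
\end{equation}
\item Allocate $z_b,\dots,z_J$ given $S_0$, and draw $W$ uniformly from the bin of $X$. Put $p=Q^{-1}(W)$ if $X$ is early, and $p=W$ otherwise.
\end{enumerate}
\end{definition}

By (A1), the right-hand side of \eqref{eq:q} has integral zero and absolute value at most $3\gamma$. Hence $q$ is always a positive probability density. The procedure takes at most $w$ steps by \eqref{eq:budget}, and its depth is at most $(L+2)b$.

\begin{theorem}\label{exact}
Under $H_K$ the forward \emph{p}-value is exactly uniform on $[0,1]$. This holds for every $K$, every $T$ and every choice of the parameters above.
\end{theorem}

\begin{proof}
Let $\nu$ be the distribution of $X$. Generate a whole path $B_0=(z_1,\dots,z_b)$ with $z_1\sim\nu$, carry out steps 2 and 3 from $Y_0=z_b$, and only then draw $J$ and put $X=z_J$. Since $\nu K=\nu$, the variables used in definition \ref{defp} have the same joint distribution as before. By (A2), so has $p$.

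Condition on $B_0$ and on all other runs, with their marks. This fixes $q$ and the allocation of $B_0$, while $J$ is still uniform. Each bin holds exactly $(1-\gamma)\kappa$ early states. Hence $W$ has sub-density $1-\gamma$ on the event that $X$ is early, and sub-density $h(B_0,S_0)-(1-\gamma)$ on its complement. The conditional density of $p$ is therefore $(1-\gamma)q+h(B_0,S_0)-(1-\gamma)$. By \eqref{eq:q} this equals
\begin{multline*}
1+\Big\{h(B_0,S_0)-\frac1L\sum_{l=1}^Lh(B_l,S_l)\Big\}\\
-\Big\{\frac1m\sum_{i=1}^mh(A_i,S_0)-\frac1L\sum_{l=1}^Lh(B_l,S_{l-1})\Big\}.
\end{multline*}
Every pair $(B_l,S_l)$, $0\le l\le L$, is a stationary path together with a star at its last state. These pairs are identically distributed, so the first bracket has mean zero. Every pair $(A_i,S_0)$ or $(B_l,S_{l-1})$ is a run and a star, grown independently from a common state with distribution $\nu$. So the second bracket has mean zero as well, and $p$ has density one.
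\end{proof}

The roles of the parts are as follows. With $\gamma=0$ we have $q=1$, and exactness comes from the random position alone. But then the equal counts force the sampling error of one short run into the \emph{p}-value. With $\gamma>0$ the counts may fluctuate, and $W$ is no longer uniform. Its density is the mean histogram of a run that \emph{ends} at the root of a pilot star. The main star accurately estimates something else, namely the mean histogram of a run that \emph{starts} there. The last sum in \eqref{eq:q} estimates the difference without bias. If the chain mixes, this sum nearly telescopes, so that it is far less noisy than its small share of the budget would suggest.

\subsection{Comparison with the ordinary Monte Carlo \emph{p}-value}\label{secclose}

The ordinary Monte Carlo \emph{p}-value from the main star is $\hat p=\hat p_A(X)$. To compare it with $p$ we need a concentration bound, which follows from the usual blocking argument \citep[e.g.][]{yu1994}.

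\begin{lemma}\label{conc}
There is an absolute constant $C_0$ such that under condition \ref{mix} the following holds for $w\ge2$, with $\Lambda=C_0\tau\log^2w$. Let $y$ be the state reached from $X$ in a fixed number of steps. Take $k'$ paths that are independent given $y$, each consisting of $t\le b'$ consecutive states and beginning at $y$ or one step from $y$. Suppose that $k'b'\le w+1$. Let $N(I)$ count their states with $U(z)\in I$. Then with probability at least $1-w^{-4}$, all intervals $I\subseteq[0,1]$ satisfy
\begin{equation}\label{eq:conc}
\big|N(I)-k't|I|\big|\le\sqrt{k'b'|I|\Lambda}+k'\Lambda.
\end{equation}
\end{lemma}

\begin{proof}
Choose an integer $\ell=O(\tau\log w)$ with $(w+1)e^{1-\ell/\tau}\le w^{-4}/2$. Dropping the first $\ell$ states of each path changes the centred count by at most $k'\ell$. Split the other states into $\ell$ classes according to their position modulo $\ell$. List each class path by path, in order of time. Given the earlier states in the list and its own ancestor $y'$ at distance $\ell$, a state has distribution $K^\ell(y',\cdot)$. Replacing the states by draws from $\pi$ one at a time, we see from condition \ref{mix} that a class of size $N_r$ is within distance $N_re^{1-\ell/\tau}$ of an independent sample from $\pi$.

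For such a sample and a fixed $I$, Bernstein's inequality bounds the absolute centred count by $\sqrt{2N_r|I|x}+x$, except with probability $2e^{-x}$. Apply this to all non-empty classes and all intervals whose endpoints are multiples of $1/(w+1)$. For a suitable $x=O(\log w)$, the total failure probability, including that of the replacements, is at most $w^{-4}$. Summing over the classes gives the bound $\sqrt{2\ell k'b'|I|x}+\ell x$. Any other interval lies between two grid intervals, the inner one possibly empty, whose lengths differ from its own by at most $2/(w+1)$. This adds at most $2+2\sqrt{\ell x}$.
\end{proof}

Suppose that $t=b'$, and let $\hat F$ be the empirical distribution function of the values $U(z)$. Call $c$ a \emph{value of $\hat F$ at $s$} if $\hat F(s-)\le c\le\hat F(s)$. In particular $0$ is a value at $0$, and for a star $S$, $\hat p_S(z)$ is a value of $\hat F_S$ at $U(z)$. If $c,c'$ are values at $s,s'$, then \eqref{eq:conc} for the open and the closed interval with these endpoints gives
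\begin{equation}\label{eq:incr}
|c-c'-(s-s')|\le\sqrt{\frac{|s-s'|\Lambda}{k'b'}}+\frac{\Lambda}{b'}.
\end{equation}

\begin{proposition}\label{finite}
Suppose that condition \ref{mix} holds and that $16\Lambda\le\gamma^2\kappa$. Put
$$\eta=\sqrt{\frac{\Lambda}{kb}}+\frac\Lambda b,\qquad \delta=17\gamma\eta+\frac{2\eta}L+\frac2n.$$
With probability at least $1-w^{-3}$, all of the following hold:
\begin{itemize}
\item[(i)] in every allocation in definition \ref{defp}, each state goes to its preferred bin;
\item[(ii)] $|\hat p-U|\le\eta$ and $|p-\hat p|\le5\eta+2/n$;
\item[(iii)] if $J>2\gamma b$, then $|p-\hat p|\le\delta$.
\end{itemize}
\end{proposition}

\begin{proof}
Condition on $J$. Apply lemma \ref{conc} with $b'=b$ to each $A_i$, $B_l$ and $S_l$, to $A$, to the path $(z_J,\dots,z_b)$, and to this path extended by the first $J-1$ states of $B_1$. These are at most $w$ applications. We work on the event that all the resulting bounds hold.

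\emph{The allocations.} Put $s_l(0)=0$, $s_l(n)=1$ and
$$s_l(i)=\inf\{u:\hat F_{S_l}(u)>i/n\},\qquad 0<i<n.$$
Then $i/n$ is a value of $\hat F_{S_l}$ at $s_l(i)$, so $|s_l(i)-i/n|\le\eta$ by \eqref{eq:incr}. Given $S_l$, a state $z$ prefers one of the first $i$ bins if $U(z)<s_l(i)$, and does not if $U(z)>s_l(i)$. Thus in any run or star, the fraction of states that prefer the first $i$ bins is a value of its empirical distribution function at $s_l(i)$.

Write $\epsilon=\sqrt{\Lambda/\kappa}\le\gamma/4$ and $x=n\{s_l(i)-s_l(i-1)\}$. By \eqref{eq:incr} for $S_l$ we have $|x-1|\le\epsilon\sqrt x+\epsilon^2$. This forces $x\le2$, and hence $|x-1|\le2\epsilon$. If $c$ states of a run prefer bin $i$, then \eqref{eq:incr} for that run gives $|c/\kappa-x|\le2\epsilon$, so that $|c/\kappa-1|\le\gamma$. By (A3), this proves (i) for the runs $A_i$ and $B_l$. The same bound holds for the extended path, which has $b$ states. Therefore the preferred allocation of $z_J,\dots,z_b$ is completable, and (i) holds for these states too.

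If $J>2\gamma b$, then by \eqref{eq:conc} the number of states among $z_J,\dots,z_b$ in any one bin is at most
$$\kappa\{(1-2\gamma)(1+2\epsilon)+2\epsilon\}\le(1-\gamma)\kappa.$$
In that case $X$ is early.

\emph{The correction.} Let $H(t)$ and $R(t)$ be the integrals over $[0,t]$ of the first and the second average in \eqref{eq:q}. Both are linear on each bin, and
\begin{equation}\label{eq:Q}
(1-\gamma)\{Q(t)-t\}=t-H(t)-R(t).
\end{equation}
Since $H(i/n)$ is a value of $\hat F_A$ at $s_0(i)$ and $m\ge k$, we have $|H(t)-t|\le2\eta$ for all $t$. Likewise $|\hat p-U|\le\eta$.

By \eqref{eq:incr} for $B_l$, the $l$th term of the average $R(i/n)$ differs from $s_l(i)-s_{l-1}(i)$ by at most $\sqrt{2\eta\Lambda/b}+\Lambda/b$. The increments $s_l(i)-s_{l-1}(i)$ add up to $s_L(i)-s_0(i)$, which is at most $2\eta$ in absolute value. Using $\Lambda/b\le\eta$ and $\Lambda/b\le\gamma^2/(16n)$, we obtain
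\begin{equation}\label{eq:R}
|R(t)|\le\frac{2\eta}L+3\sqrt{\frac{\eta\Lambda}b}\le\min\Big\{5\eta,\ \frac{2\eta}L+\gamma\eta+\frac\gamma n\Big\}.
\end{equation}

\emph{The p-value.} Let $i$ be the bin of $X$. States of $A$ in lower bins are more extreme than $X$, and those in higher bins are less extreme. So $\hat p$ lies between $H((i-1)/n)$ and $H(i/n)$, as does $H(W)$. By (A1),
\begin{equation}\label{eq:HW}
|\hat p-H(W)|\le(1+\gamma)/n.
\end{equation}
If $X$ is not early, then $p=W$ and $|p-\hat p|\le2\eta+2/n$. If $X$ is early, then $W=Q(p)$, and \eqref{eq:Q} becomes $(1-\gamma)(p-W)=H(p)-p+R(p)$. It follows that $|p-W|\le8\eta$ and
$$p-H(W)=\gamma(p-W)+\big[\{H(p)-p\}-\{H(W)-W\}\big]+R(p).$$
By (A1) the square bracket is at most $\gamma|p-W|$ in absolute value. With \eqref{eq:R} and \eqref{eq:HW} this gives $|p-\hat p|\le\delta\le5\eta+2/n$, which completes the proof of (ii) and (iii).
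\end{proof}

For the limit as $w\to\infty$ we put $\lambda=\lceil\log w\rceil$ and take
\begin{equation}\label{eq:par}
\begin{gathered}
n=\lambda\lceil\sqrt w\,\rceil,\qquad\kappa=\lambda^{19},\qquad\gamma=\lambda^{-8},\qquad L=\lambda^4,\\
k=\lceil w/(\lambda^5b)\rceil,\qquad m=\lfloor w/b\rfloor-(L+1)(k+1).
\end{gathered}
\end{equation}
These values are allowed for all large $w$, and they do not depend on $K$, $\tau$ or $\alpha$. We have not tried to make the exponents small.

\begin{theorem}\label{close}
With the parameters \eqref{eq:par}, the depth is $O(\sqrt w\log^{24}w)$ and the main star contains $\{1-o(1)\}w$ states. Under condition \ref{mix},
$$w\,\EE(p-\hat p)^2\to0.$$
\end{theorem}

\begin{proof}
We have $b\sim\lambda^{20}\sqrt w$, $kb\sim w/\lambda^5$ and $w-mb=O(w/\lambda)$, which gives the first two claims. Since $\Lambda=O(\lambda^2)$ and $\gamma^2\kappa=\lambda^3$, proposition \ref{finite} applies for large $w$. Moreover
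\begin{equation}\label{eq:orders}
\eta^2=O(\lambda^7/w),\qquad \delta^2+\gamma\eta^2+n^{-2}=O\{1/(\lambda w)\}.
\end{equation}
Finally $\EE(p-\hat p)^2\le\delta^2+2\gamma(5\eta+2/n)^2+w^{-3}$, because $\PP(J\le2\gamma b)=2\gamma$.
\end{proof}

Theorem \ref{close} does not assume $H_K$. It applies to every fixed data point from which the chain mixes geometrically.

\subsection{Power}\label{secpower}

Let $X_0,X_1,\dots$ be the chain started from $\pi$. Under condition \ref{mix} with $\nu=\pi$, the usual asymptotic variance
$$\sigma^2=\alpha(1-\alpha)+2\sum_{j\ge1}{\rm cov}\big(\one_{\{U(X_0)\le\alpha\}},\one_{\{U(X_j)\le\alpha\}}\big)$$
is given by an absolutely convergent series.

\begin{theorem}\label{power}
Suppose that condition \ref{mix} holds with $\nu=\pi$ and that condition \ref{alt} holds. With the parameters \eqref{eq:par}, the test that rejects when $p\le\alpha$ has loss
$$\Delta=\frac{|f'(\alpha)|\,\sigma^2}{2w}+o(1/w).$$
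The same formula holds for the test that rejects when $p_{\rm BC}\le\alpha$.
\end{theorem}

\begin{proof}
Let $X\sim\pi$, and let $\tilde p$ stand for either \emph{p}-value. We will find a variable $Z$, an event $E$ independent of $U$, and numbers $\eta'\to0$ and $\delta'=o(w^{-1/2})$ with three properties.
\begin{itemize}
\item[(a)] Outside an event of probability at most $w^{-3}$, we have $|\tilde p-U|\le\eta'$ and $|Z|\le\eta'$, and on $E\cap\{|U-\alpha|\le\eta'\}$ also $|\tilde p-U-Z|\le\delta'$.
\item[(b)] Given $E$, the distribution of $(U,Z)$ is within distance $O(w^{-3})$ of the product of its marginals, and $w\,\EE(Z^2\mid E)\to\sigma^2$.
\item[(c)] $\PP(E^c)\to0$ and $w\eta'^2\PP(E^c)\to0$.
\end{itemize}

We first show that these suffice. Since $\tilde p$ is uniform, \eqref{eq:loss} gives $\Delta=\EE[|f(U)-f(\alpha)|\one_{\mathcal D}]$, where $\mathcal D$ is the event that exactly one of $U$ and $\tilde p$ is at most $\alpha$. The exceptional event in (a) contributes $O(w^{-3/2})$, by the Cauchy--Schwarz inequality. Outside it, $\mathcal D$ implies $|U-\alpha|\le\eta'$, and then
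$$|f(U)-f(\alpha)|=\{|f'(\alpha)|+o(1)\}\,|U-\alpha|.$$
By (c), $E^c$ contributes $o(1/w)$. On $E$, unless $|U+Z-\alpha|\le\delta'$, the event $\mathcal D$ occurs if and only if exactly one of $U$ and $U+Z$ is at most $\alpha$. For fixed $|z|\le\eta'$, the integral of $|u-\alpha|$ over the points $u$ between $\alpha-z$ and $\alpha$ is $z^2/2$. Its integral over $|u+z-\alpha|\le\delta'$ is at most $2\delta'(|z|+\delta')$. The formula now follows from (b).

For the forward \emph{p}-value take
$$Z=\hat F_A(\alpha)-\alpha,\qquad E=\{2\gamma b<J\le(1-\gamma)b\},\qquad\eta'=6\eta+2/n.$$
Proposition \ref{finite} and \eqref{eq:incr} for $A$ give (a), with $\delta'=\delta+\sqrt{\eta'\Lambda/(mb)}+\Lambda/b$. Property (c) follows from $\PP(E^c)=3\gamma$ and \eqref{eq:orders}. On $E$ the state $Y_0$ is at least $\gamma b$ steps from $X$, so condition \ref{mix} gives the first part of (b). The distribution of $Z$ does not depend on $J$. It is that of an average of $m$ variables $Z_i$, one for each run, which are independent and identically distributed given $Y_0\sim\pi$. Thus
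$$\EE Z^2=m^{-1}\EE Z_1^2+(1-m^{-1})\,\EE\big[\{\EE(Z_1\mid Y_0)\}^2\big].$$
Here $b\,\EE Z_1^2\to\sigma^2$. Also $|\EE(Z_1\mid Y_0)|\le b^{-1}\sum_{j\ge1}\|K^j(Y_0,\cdot)-\pi\|$, which has $L^2$ norm at most $b^{-1}\sum_{j\ge1} e^{(1-j/\tau)/2}=o(w^{-1/2})$. As $mb\sim w$, this proves (b).

For $p_{\rm BC}$ let $E$ be the sure event and $\ell=\lceil\log^2w\rceil$. Let $(w+1)Z$ be the sum of $\one_{\{U(z)\le\alpha\}}-\alpha$ over the states of the path that are more than $\ell$ steps from $X$. If $\hat F$ belongs to the whole path, then $Z=\hat F(\alpha)-\alpha+O(\ell/w)$, so that $w\,\EE Z^2\to\sigma^2$. Since \eqref{eq:bc} is a value of $\hat F$ at $U$, the bound \eqref{eq:incr} with $k'=1$ and $b'=w+1$ gives (a), with $\eta'=O(w^{-1/2}\log w)$. Given $J$, the state $X$ and the two retained parts of the path are jointly within distance $2e^{1-\ell/\tau}$ of being independent, and $U$ is uniform. This gives (b), and (c) is trivial.
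\end{proof}

\subsection{Optimality and the need for branching}\label{secbranch}

For the lower bounds we consider the \emph{perfect sampler}. Here $\mathcal X=\mathbb R$, $T(x)=-x$, and every step is an independent draw from a continuous distribution $F$, so that $U=F(X)$. This kernel is its own time reversal. Whichever states a test selects, the values that it receives are independent draws from $F$. The test is therefore described by the probability $\phi(x_0,\dots,x_w)$ that it rejects when $X=x_0$ and the $j$th step returns $x_j$. Let $\Delta(F)$ be its loss, and put
$$v=\alpha(1-\alpha),\qquad\Delta_0=|f'(\alpha)|\,v/2.$$
The forward \emph{p}-value uses ranks only, so its loss does not depend on $F$. By theorem \ref{power} it satisfies $w\Delta(F)\to\Delta_0$.

Let $\psi(u)$ be the rejection probability given $U=u$, and let $e(u)=|\psi(u)-\one_{\{u\le\alpha\}}|$. Condition \ref{alt} implies that $f(\alpha)>0$ and that $|f(u)-f(\alpha)|/|u-\alpha|$ is bounded away from zero. For a test of level at most $\alpha$, \eqref{eq:loss} thus gives
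\begin{equation}\label{eq:basic}
0\le\alpha-\int\psi\le C\Delta,\qquad\int|u-\alpha|\,e(u)\,du\le C\Delta,\qquad\int e\le C\sqrt\Delta,
\end{equation}
where $C$ depends only on $\alpha$ and $f$. The third bound follows from the second by splitting the integral at $|u-\alpha|=\sqrt\Delta$.

\begin{theorem}\label{lower}
Let $\alpha$ and $f$ be as in condition \ref{alt}, and consider a sequence of tests with $w$ steps.
\begin{itemize}
\item[(i)] If the tests have level at most $\alpha$ for every perfect sampler, then $\liminf_w w\Delta(F)\ge\Delta_0$ for every continuous $F$. Backward steps are allowed.
\item[(ii)] If they are valid serial forward tests, then $\liminf_w w\sup_F\Delta(F)\ge4\Delta_0$.
\end{itemize}
\end{theorem}

The proof uses the variance bound of \citet{chapman1951} and, for (ii), averaging over shifts as in the Hunt--Stein theorem \citep{lehmann2005}.

\begin{proof}
Let $F_0$ have density $ve^{(1-\alpha)x}$ for $x\le0$ and $ve^{-\alpha x}$ for $x>0$, so that $F_0(0)=\alpha$. Let $\xi_0,\dots,\xi_w$ be independent draws from $F_0$. Fix $\epsilon\in(0,1]$ and put
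$$\theta_j=\epsilon w^{-1/2}(1-\zeta j/w),\qquad I=\int_0^1(1-\zeta x)^2dx.$$
In case (i) take $\zeta=0$, so $I=1$. In case (ii) take $\zeta=3/2$, so $I=1/4$. We first reduce to tests $\phi$ that have level at most $\alpha$ at $F_0$ and satisfy
\begin{equation}\label{eq:shift}
\EE\phi(\xi_0-\theta_0,\dots,\xi_w-\theta_w)\le\alpha+3/w.
\end{equation}

In case (i), composing the test with $F^{-1}\circ F_0$ lets us assume that $F=F_0$. Then \eqref{eq:shift} holds because all $\theta_j$ are equal.

In case (ii), replace $\phi$ by $w^{-1}\int_0^w\phi(x_0+t,\dots,x_w+t)\,dt$. At $F_0$ the new test has level at most $\alpha$ and loss at most $\sup_F\Delta(F)$. Consider the chain on pairs $(t,\xi)\in[0,w)\times\mathbb R$ that adds $\theta_0-\theta_1$ to $t$ modulo $w$ and draws a new $\xi$ from $F_0$. Take the statistic $-(t+\xi)$. The product of the uniform distribution and $F_0$ is invariant. Except with probability $\theta_0-\theta_1$, a serial test receives the values $\xi_j-\theta_j+(t+\theta_0)$. The distribution of $t+\theta_0$ is within distance $\theta_0/w$ of that of $t$. Validity of the original test for this chain therefore gives \eqref{eq:shift} for the new one.

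It remains to show that the loss $\Delta$ at $F_0$ satisfies $\liminf w\Delta\ge\Delta_0/I$. Passing to a subsequence, we may assume that $\Delta=O(1/w)$. Put
$$D=\int\phi(x,\xi_1,\dots,\xi_w)\,dF_0(x)-\alpha.$$
The weight $|f(u)-f(\alpha)|$ grows as $u$ moves away from $\alpha$ on either side. Hence by \eqref{eq:loss},
\begin{equation}\label{eq:bath}
\Delta\ge\EE\int_\alpha^{\alpha+D}\{f(\alpha)-f(u)\}\,du.
\end{equation}
In particular $\EE D^2=O(1/w)$. By \eqref{eq:basic}, $\EE D=O(1/w)$.

Let $r_\theta(x)=F_0'(x+\theta)/F_0'(x)$. As $\theta\to0$, $(r_\theta-1)/\theta$ converges boundedly and almost everywhere to $\one_{\{x\le0\}}-\alpha$, which has variance $v$. The likelihood ratio $\rho=\prod_{j=1}^wr_{\theta_j}(\xi_j)$ therefore has a bounded fourth moment, and its variance tends to $\exp(v\epsilon^2I)-1$. The left-hand side of \eqref{eq:shift} equals
$$\alpha+\EE(\rho D)+\EE\Big[\rho\int\phi(x,\xi_1,\dots,\xi_w)\{r_{\theta_0}(x)-1\}\,dF_0(x)\Big].$$
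Replacing $\phi$ by $\one_{\{x\le0\}}$ in the last term changes it by $O\{\theta_0(\int e)^{1/2}\}=o(\theta_0)$, and turns it into $F_0(\theta_0)-\alpha=\{v+o(1)\}\theta_0$. Thus
$$\EE\{(\rho-1)D\}\le-\{v+o(1)\}\theta_0.$$
This remains true with $D'=D\one_{\{|D|\le w^{-1/4}\}}$ in place of $D$. Indeed, by H\"older's inequality the change is at most $\|\rho-1\|_4\|D\|_2\PP(D\ne D')^{1/4}=o(w^{-1/2})$. The Cauchy--Schwarz inequality now gives
$$\liminf w\,\EE D'^2\ge\frac{v^2\epsilon^2}{\exp(v\epsilon^2I)-1}.$$
By \eqref{eq:bath}, $\Delta\ge\{|f'(\alpha)|/2+o(1)\}\EE D'^2$. Letting $\epsilon\downarrow0$ completes the proof.
\end{proof}

Consequently no method that only looks at one stationary sequence can replace the tree in definition \ref{defp}.

\subsection{The need for depth}\label{secdepth}

Depth is the part of a simulation that cannot be done in parallel. The parallel test of \citet{besag1989} can take one step backwards and all other steps from the state so obtained. For the perfect sampler this is the classical Monte Carlo test, which attains $\Delta_0$ at depth two. Forward tests behave very differently.

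\begin{theorem}\label{depth}
Let $\alpha$ and $f$ be as in condition \ref{alt} and let $F$ be continuous.
\begin{itemize}
\item[(i)] For each $\beta\in(0,1)$ there is a $c>0$, depending only on $\alpha$, $f$ and $\beta$, such that every valid forward test with budget $w\ge1$ and depth at most $d\ge1$ has
$$\Delta(F)\ge\frac cw\Big(\frac{\sqrt w}d\Big)^\beta.$$
In particular $w\Delta(F)\to\infty$ if $d=o(\sqrt w)$.
\item[(ii)] Let $\alpha$ be rational and $0<a\le1$. The infimum of $\Delta(F)$ over valid forward tests with budget $w$ and depth at most $w^a$ is $w^{-\min(1,\,1/2+a)+o(1)}$. The forward \emph{p}-value attains this rate with suitable parameters.
\end{itemize}
\end{theorem}

The idea of (i) is to construct a chain that looks exactly like the perfect sampler from every state where the decision is difficult.

\begin{proof}
(i) We may assume that $d$ is an integer and, after composing the test with $F^{-1}$, that $F$ is uniform on $[0,1]$. Put
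$$\mathcal B=\{u:|u-\alpha|\le1/(8d)\},\qquad s(u)=\one_{\{u\le\alpha\}}-\alpha,\qquad\theta=w^{-1/2}.$$
Define a chain on pairs $(u,j)\in[0,1]\times\{0,\dots,d\}$, with statistic $-u$. The new counter is $j'=d$ if $u\in\mathcal B$, and $j'=\max(j-1,0)$ otherwise. The new value $u'$ is drawn from the density $g_{j'}$, where $g_0=1+\theta s$ and $g_1=\dots=g_d=1$. Drawing $u$ from $g_j$ and then updating $j$ defines a finite Markov chain of counters. If $\omega$ is stationary for it, then $\omega(j)g_j(u)$ is an invariant density for the pairs. The counter is positive only if one of the previous $d$ values was in $\mathcal B$. Since $g_j\le2$, it follows that $\omega(0)\ge1/2$.

Let $\psi_j(u)$ be the rejection probability when this chain starts at $(u,j)$. If $u\in\mathcal B$, then all states at depths $1,\dots,d$ have positive counters. The test then receives independent uniform values, so $\psi_j(u)=\psi(u)$.

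For any other start, the likelihood ratio of the values received, relative to the perfect sampler, is $\rho=\prod_{i\le w}\{1+\theta\iota_is(u_i)\}$. Here $\iota_i\in\{0,1\}$ is determined by the start, the earlier values and the randomization of the test. Choose $r>2$ with $\beta=(r-2)/(r-1)$. From now on $C$ may also depend on $r$. Since $\int(1+\theta s)^r\le1+C\theta^2$, successive conditioning gives $\EE\rho^r\le C$. H\"older's inequality, applied to the event that the decision differs from $\one_{\{u\le\alpha\}}$, then yields $|\psi_j(u)-\psi(u)|\le Ce(u)^{1-1/r}$. By H\"older's inequality again and \eqref{eq:basic},
$$
\begin{aligned}
\int_{\mathcal B^c}e^{1-1/r}&\le\Big\{\int|u-\alpha|\,e(u)\,du\Big\}^{1-1/r}\Big\{\int_{\mathcal B^c}|u-\alpha|^{1-r}du\Big\}^{1/r}\\
&\le C\Delta^{1-1/r}d^{1-2/r}.
\end{aligned}
$$
The test is valid for this chain, so
$$\alpha\ge\sum_j\omega(j)\int\psi_jg_j\ge\int\psi+\omega(0)\,\theta\int\psi s-C\Delta^{1-1/r}d^{1-2/r}.$$
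By \eqref{eq:basic}, $\int\psi\ge\alpha-C\Delta$ and $\int\psi s\ge v-C\sqrt\Delta$. Hence either $\Delta$ exceeds a positive constant, or
$$v\,w^{-1/2}/4\le C\Delta+C\Delta^{1-1/r}d^{1-2/r}.$$
In both cases $\Delta\ge c\min(w^{-1/2},\,w^{\beta/2-1}d^{-\beta})=c\,w^{\beta/2-1}d^{-\beta}$.

(ii) For $a>1/2$ the claim follows from theorems \ref{close}, \ref{power} and \ref{lower}(i). Let $a\le1/2$. The lower bound follows from (i) by letting $\beta\uparrow1$. For the upper bound take $\gamma=1/8$, $\kappa=8\lceil\log w\rceil^3$ and $L=1$. Let $n$ be the largest integer such that $\alpha n$ is an integer and $3n\kappa\le w^a$, and let $k=m=\lfloor w/(5b)\rfloor$. For large $w$ the budget and the depth are respected, and proposition \ref{finite} applies with $\eta=O(1/n)$. As in the proof of theorem \ref{power}, its exceptional event contributes $O(w^{-3/2})$ to the loss. Outside that event, a decision that differs from $\one_{\{U\le\alpha\}}$ requires $|U-\alpha|=O(1/n)$. It can arise in two ways.

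First, $\one_{\{W\le\alpha\}}$ may differ from $\one_{\{U\le\alpha\}}$. Then $U$ lies between $\alpha$ and $s_0(\alpha n)$. Each $s_l(\alpha n)$ is the order statistic of rank $\alpha kb+1$ among $kb$ independent uniform variables, so $\EE\{s_l(\alpha n)-\alpha\}^2=O(1/w)$. Since it is independent of $U$, this case contributes $O(1/w)$.

Second, $X$ may be early with $W$ between $\alpha$ and $Q(\alpha)$. By the proof of theorem \ref{exact} and \eqref{eq:Q}, this has probability
$$(1-\gamma)\,\EE|Q(\alpha)-\alpha|\le\EE|H(\alpha)-\alpha|+\EE|R(\alpha)|.$$
Outside the exceptional event, $H(\alpha)=\hat F_A(s_0(\alpha n))$ and $|R(\alpha)|$ is the fraction of $B_1$ between $s_0(\alpha n)$ and $s_1(\alpha n)$, almost surely. As $A$, $B_1$, $S_0$ and $S_1$ are independent, both expectations are $O(w^{-1/2})$. This case contributes $O(n^{-1}w^{-1/2})$, so the loss is $O(w^{-1/2-a}\log^3w)$.
\end{proof}

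\section{Applications}\label{secap}

Theorem \ref{exact} is meant for null models that are specified through a simulator. In studies of gerrymandering, an enacted districting plan is compared with plans produced by a Markov chain. The widely used recombination chain \citep{deford2021} is in general not reversible, and no formula for its stationary distribution is available. The tests discussed in section \ref{intro} then cannot be applied. The forward \emph{p}-value is exact for the hypothesis that the plan was drawn from a stationary distribution of the chain as implemented. The same holds for samplers that cycle through separately specified, possibly incompatible, conditional distributions \citep{heckerman2000}, provided that these were not fitted to the data being tested.

The shape of our tree does not depend on $T$, so one simulation can serve many statistics. Suppose that a step applies the same random map to each of several variables, and that this preserves the joint distribution of the variables whose null hypotheses are true. For each set of variables, compute the forward \emph{p}-value of the maximum of their statistics. By theorem \ref{exact}, the \emph{p}-value for the set of all true nulls is uniform. Closed testing \citep{marcus1976} with these \emph{p}-values therefore controls the familywise error rate for finite $w$, even if the maps are not invertible.

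\section*{Discussion}

Invariance of the null distribution under the simulated kernel is enough for exact testing. None of the group axioms is required. For geometrically mixing chains, forward steps also achieve asymptotically the same power as the serial test that uses the reversed chain.

Some limitations should be kept in mind. Exactness holds for every admissible choice of parameters, but efficiency is an asymptotic statement, and the choice \eqref{eq:par} only takes effect at budgets far beyond practical ones. Proposition \ref{finite} covers other choices, but we have not studied how to tune the test for moderate $w$. Our power results need mixing and do not cover deterministic maps, for which branching gives no new information. Optimality of the constant is proved for independent draws only. Finally, the depth needed to attain that constant is determined up to a power of $\log w$, and we have not settled whether $d/\sqrt w\to\infty$ is sufficient.

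\end{document}
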